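\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\title{\bf Backward Mean Field Games and Teams\\ on Observation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
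\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We consider $N$ agents whose states solve backward stochastic differential equations (BSDEs), who interact through their costs, and who observe one another's noises along a network. The generator is nonlinear in the state and control and linear in the agent's own $z$. Terminal values are bounded, the control set is compact, and the costs are continuous but need not be convex. We introduce a class of tame networks, which includes complete networks, networks of bounded average degree, Erd\H{o}s--R\'enyi graphs and stochastic block models. On such a network the population is asymptotically equivalent to a continuum in which the observed noises are replaced by payoff-irrelevant signals with the same joint audiences. The equivalence preserves the measure flow, the social cost and the average Nash gap. For an Erd\H{o}s--R\'enyi graph of density $p$, the limit has infinitely many common signals, each seen by each agent with probability $p$. For arbitrary networks we obtain two exact criteria. The classical mean field value is the limit for all teams in our class if and only if the largest audience of a noise is $o(N)$. The network is asymptotically as good as full information for all these teams if and only if that audience is $N-o(N)$.

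\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field games, mean field teams, backward stochastic differential equation, information structure, random graph, Hoeffding decomposition

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N80, 91A16, 05C80

\section{Introduction}

A main purpose of mean field theory is to show that a large population can be run well on little information \cite{HCM}. For agents with a prescribed terminal state this has been studied chiefly in linear-quadratic models \cite{FHW,HWW,WWX}. Si and Shi \cite{SS} treated the backward linear-quadratic game and team at every finite population size, with the martingale integrand in the state equation and each agent restricted to its own noise. They also compared their strategies with those derived from full information, when the generator does not contain $z$. Behind that comparison lies a general question. What does a backward population gain when its members observe one another, and how does the gain depend on who observes whom?

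For forward teams the gain vanishes. Under standard assumptions, strategies based on private noise are asymptotically optimal among centralized ones, with or without convexity \cite{DPT,La17}; see \cite{JL,Mu} for rates. All intermediate information structures therefore have the same limiting value. A backward state, however, is a conditional expectation of future actions. A coin tossed at time zero and a coin tossed later have different effects on it, as is familiar from recursive utility \cite{KP,Laz,Sk}. The noise of another agent is a coin tossed later, and it is shared by everyone who observes it. It can serve as a sunspot in the sense of \cite{CS}, so the observation network can survive in the limit.

Existing limit results do not describe this effect. Propagation of chaos for BSDEs \cite{BDLP,GHW} concerns given equations, and the control problem in \cite{SZ} is posed directly for a continuum. Lacker \cite{La16} characterized the limits of approximate equilibria of forward games under full information. In graphon games \cite{CH} the graph specifies who interacts with whom. Here the interaction is symmetric and the graph specifies only information. We know of no earlier limit theory for backward agents on such networks.

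As in \cite{SS}, agents are coupled through their costs, and the generator is linear in the agent's own $z$. We allow a nonlinear drift and nonconvex costs, but require bounded terminal values and a compact control set. Our contributions are the following.
\begin{itemize}
\item We prove that a tame network is asymptotically equivalent to a mean field problem with partially observed, payoff-irrelevant signals (Theorem \ref{main}). Strategies can be transferred in both directions, with almost the same measure flow, social cost and average Nash gap. Only the sizes of joint audiences, within finitely many groups of agents, have to be matched. The theorem is false without tameness.
\item We identify the limits of the game and the team on sparse networks and on a class of dense random networks (Theorems \ref{sparse} and \ref{random}). The graph is known when strategies are chosen, and they may depend on it arbitrarily.
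\item For arbitrary networks, we characterize when the classical mean field value is always the limit and when there is never an asymptotic loss against full information (Theorem \ref{hub}). Both criteria involve only the largest audience of a single noise.
\end{itemize}

The proof uses convex duality to reduce the comparison of two populations to single-agent problems. Their values are approximated by the iterated conditional expectations of Hoover and Keisler \cite{HK}. The main step is then a dimension-free estimate for products of conditional expectations on a product space. We prove it when a noise parameter is small and continue analytically in that parameter.

Section 2 sets up the problems. Section 3 carries out the reduction to single-agent moments. Section 4 contains the limit theorems, Section 5 gives examples, and Section 6 concludes.

\section{Problem formulation}

Write $[N]=\{1,\dots,N\}$ and $|z|_H^2=z^\top Hz$. We denote by $\cP(E)$ the probability measures on $E$, by $\cP_2(\R^n)$ the quadratic Wasserstein space, by $\mathcal W$ the $1$-Wasserstein distance, and by $d_H$ the Hausdorff distance. Filtrations are augmented by null sets. Two flows of measures are compared by
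\[
\mathbf d(\mu,\mu')=\mathcal W(\mu_0,\mu_0')+\int_0^T\mathcal W(\mu_t,\mu_t')\,dt .
\]

Let $W_1,\dots,W_N$ be independent scalar Brownian motions. An {\it observation network} is a family $\cO=(O_1,\dots,O_N)$ with $k\in O_k\subset[N]$. Agent $k$ chooses a $U$-valued process $u_k$, progressively measurable for the filtration of $(W_j)_{j\in O_k}$. Its state solves
\begin{equation}\label{state}
dx_k=\big[b(t,x_k,u_k)+C(t)z_{kk}\big]dt+\sum_{j\in O_k}z_{kj}\,dW_j,\qquad x_k(T)=\xi(W_k).
\end{equation}
With $\mu^N_t=N^{-1}\sum_k\delta_{x_k(t)}$, its cost is
\begin{equation}\label{cost}
\mathcal J_k(u)=\E\bigg[\int_0^T\Big(f(t,x_k,u_k)+\sum_{j\in O_k}|z_{kj}|^2_{H(t)}+F(t,x_k,\mu^N_t)\Big)dt+G(x_k(0),\mu_0^N)\bigg].
\end{equation}
The following assumption is in force throughout.

\begin{Assumption}\label{A}
(i) $U$ is a nonempty compact subset of a Euclidean space, and $\xi:C[0,T]\to\R^n$ is bounded and Borel.

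(ii) $b:[0,T]\times\R^n\times U\to\R^n$ is continuous and uniformly Lipschitz in $x$. The functions $C,H:[0,T]\to\R^{n\times n}$ are continuous, and $H$ is symmetric.

(iii) The real functions $f$, $F$, $G$ are continuous on $[0,T]\times\R^n\times U$, $[0,T]\times\R^n\times\cP_2(\R^n)$ and $\R^n\times\cP_2(\R^n)$, respectively.
\end{Assumption}

The information structure of \cite{SS} is $O_k=\{k\}$, and full information is the complete network $O_k=[N]$.

Equation \eqref{state} has a unique square-integrable solution \cite{PP}. Let $\mathbf z$ collect its martingale integrands. For a large constant $\kappa$, It\^o's formula shows that $e^{\kappa t}(1+|x_k|^2)-\frac12\int_0^te^{\kappa s}|\mathbf z|^2ds$ is a submartingale. Hence
\begin{equation}\label{bound}
|x_k(t)|\le R,\qquad \E\int_0^T|\mathbf z|^2dt\le R^2,
\end{equation}
where $R$ depends only on the data. Let $\mathbb B$ be the closed ball of radius $R$ in $\R^n$.

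\begin{Problem}[Team]
Determine $V_N(\cO)=\inf_uJ_N(u)$ for large $N$, where $J_N=N^{-1}\sum_k\mathcal J_k$.
\end{Problem}

\begin{Problem}[Game]
Describe, for large $N$, the flows and social costs of profiles with a small {\it average Nash gap}
\[
\cE_N(u)=\frac1N\sum_{k=1}^N\Big(\mathcal J_k(u)-\inf_{\tilde u_k}\mathcal J_k(\tilde u_k,u_{-k})\Big).
\]
\end{Problem}

The {\it outcome} of $u$ is the triple $(\mathrm{Law}(\mu^N),J_N(u),\cE_N(u))$, and $\cR_N(\cO)$ is the set of all outcomes. Laws of flows carry the $1$-Wasserstein distance induced by $\mathbf d$. Both problems are answered by finding the limit of $\cR_N(\cO)$.

We next define the mean field problems. Let $\nu$ be a probability measure on the subsets of $[M]$. Take independent Brownian motions $W,B_1,\dots,B_M$ and an independent uniform label $\iota$. The process $W$ is the representative agent's own noise, and the $B_j$ are signals. A control assigns to each $O\subset[M]$ a $U$-valued process $u^O$, progressive for the filtration of $\iota$, $W$ and $(B_j)_{j\in O}$. It generates
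\begin{equation}\label{mfstate}
\left\{\begin{aligned}
dx^O&=\big[b(t,x^O,u^O)+C(t)z^O\big]dt+z^OdW+\sum_{j\in O}z_j^OdB_j,\qquad x^O(T)=\xi(W),\\
\mu^u_t&=\sum_O\nu(O)\,\mathrm{Law}\big(x^O(t)\mid B_1,\dots,B_M\big).
\end{aligned}\right.
\end{equation}
The bounds \eqref{bound} still hold. Let $J_\nu(u;\mu)$ be the $\nu$-average of the costs \eqref{cost} of the $x^O$, with all integrands charged and with $\mu$ in place of $\mu^N$. Put
\[
J_\nu(u)=J_\nu(u;\mu^u),\qquad \cE_\nu(u)=J_\nu(u)-\inf_{\tilde u}J_\nu(\tilde u;\mu^u),\qquad V(\nu)=\inf_uJ_\nu(u),
\]
and define the outcome set $\cR(\nu)$ as before. The classical mean field problem is $\nu=\delta_\emptyset$. If $\nu$ is the law of a random set $O\subset\mathbb N$, let $\nu^{[M]}$ be the law of $O\cap[M]$ and set
\[
\cR(\nu)=\bigcup_M\cR(\nu^{[M]}),\qquad V(\nu)=\inf_MV(\nu^{[M]}).
\]
Lemma \ref{nested} shows that the two definitions are consistent.

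The {\it joint audience} of $S\subset[N]$ and the largest audience are measured by
\[
a(S)=\frac1N\#\{k:S\subset O_k\},\qquad \rho(\cO)=\max_ja(\{j\}).
\]

\begin{Definition}\label{tame}
An {\it $(\eta,L,d)$-grouping} of $\cO$ consists of a map $\tau:[N]\to[L]$ and {\it cores} $K_1,\dots,K_L\subset[N]$ such that $K_{\tau(k)}\subset O_k$ for all $k$, and
\begin{equation}\label{tameeq}
\sum_{\ell:\ |S\setminus K_\ell|>d}a_\ell(S)\le\eta\quad\text{for all }S\subset[N],
\end{equation}
where $a_\ell(S)=N^{-1}\#\{k:\tau(k)=\ell,\ S\subset O_k\}$. A sequence of networks is {\it tame} if for each $\eta>0$ there are $L,d$ such that all but finitely many of its members have an $(\eta,L,d)$-grouping.

A law $\nu$ is a {\it $\gamma$-model} of the grouping if it is the law of $O$ for a random pair $(\lambda^\circ,O)$ with $\lambda^\circ\in[L]$, $K_{\lambda^\circ}\subset O\subset[N]$, and
\[
|\PP(\lambda^\circ=\ell,\ S\subset O)-a_\ell(S)|\le\gamma\quad\text{for all }\ell,S.
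\]
The empirical law $\nu_{\cO}=N^{-1}\sum_k\delta_{O_k}$ is always a $0$-model.
\end{Definition}

\begin{Remark}
Complete networks are tame, with one group and $K_1=[N]$. With one group and an empty core, \eqref{tameeq} says that large sets of noises have small joint audiences. This holds when $\rho\to0$. It also holds when the average degree is bounded, because $|S|a(S)\le N^{-1}\sum_k|O_k|$.

Moreover, every sequence of networks becomes tame almost surely if each link $j\in O_k\setminus\{k\}$ is retained independently with a fixed probability $p<1$. Indeed, Hoeffding's inequality and a union bound then give $\max_{|S|=d}a(S)\le p^d+o(1)$ for each $d$.
\end{Remark}

\section{Reduction to single-agent moments}

\subsection{Time discretization}

Fix one agent, in \eqref{state} or \eqref{mfstate}. Denote its own noise by $W$ and the corresponding integrand by $z$. Let $h=T/q$, $t_i=ih$, and let $\E_i$ be conditional expectation given the agent's information at $t_i$.

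Round $\Delta_i=W(t_i)-W(t_{i-1})$ towards zero to a finite symmetric set, so that the result $w_i$ satisfies $\E|w_i-\Delta_i|^2\le h^4$. Then $\E w_i=0$ and $\E w_i^2\le h$. By density of continuous cylindrical functionals, $\xi^h=\E[\xi(W)\mid w_1,\dots,w_q]$ converges to $\xi(W)$ in $L^2$.

For an adapted $\cP(U)$-valued sequence $\alpha=(\alpha_i)_{i<q}$, consider the following version of the backward Euler scheme \cite{Zh}:
\begin{equation}\label{scheme}
\left\{\begin{aligned}
y_q&=\xi^h,\qquad \bar y_i=\E_iy_{i+1},\\
y_i&=\Pi\big(\bar y_i-hb(t_i,\bar y_i,\alpha_i)-C(t_i)\E_i[y_{i+1}w_{i+1}]\big),\\
c(\alpha)&=\E\sum_{i<q}\big(hf(t_i,y_i,\alpha_i)+|y_{i+1}-\bar y_i|^2_{H(t_i)}\big).
\end{aligned}\right.
\end{equation}
Here $\Pi$ is the projection onto $\mathbb B$, and $b,f$ are integrated against $\alpha_i$. To a control $u$ we associate
\[
\alpha_i=\E_i\Big[\frac1h\int_{t_i}^{t_{i+1}}\delta_{u(t)}dt\Big].
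\]
Every adapted $\alpha$ arises in this way. To see this, let $u$ on $[t_i,t_{i+1})$ be a Borel function of $(\alpha_i,t)$ which sends normalized Lebesgue measure to $\alpha_i$.

\begin{Lemma}\label{disc}
As $h\to0$, uniformly in the control and in the number of observed noises,
\[
\E|x(0)-y_0|^2+\sum_{i<q}\int_{t_i}^{t_{i+1}}\E|x(t)-y_i|^2dt
+\Big|c(\alpha)-\E\int_0^T\big(f(t,x,u)+\mathrm{tr}(\mathbf z^\top H\mathbf z)\big)dt\Big|\longrightarrow0 .
\]
\end{Lemma}

\begin{proof}
Constants $\kappa$ depend only on the data, and unmarked integrals are over $[t_i,t_{i+1}]$. Put $x_i=x(t_i)$, $\bar x_i=\E_ix_{i+1}$, $D=b(t,x,u)+Cz$ and $k_i=\E\int(1+|\mathbf z|^2)dt$. Then $k_i\ge h$ and $\sum_ik_i\le\kappa$. On this interval,
\begin{equation}\label{local}
\E|x(t)-x_i|^2+\E|x(t)-\bar x_i|^2\le\kappa k_i,\qquad \E\Big|\int D\,dt\Big|^2\le\kappa hk_i.
\end{equation}
The BSDE gives
\[
x_i=\bar x_i-\E_i\int D\,dt,\qquad
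\E_i[x_{i+1}\Delta_{i+1}]=\E_i\int z\,dt+\E_i\Big[\Delta_{i+1}\int D\,dt\Big].
\]
Let $\omega$ be a modulus of continuity in time for $C$ and for $b$ on $\mathbb B\times U$. These identities and \eqref{local} yield
\[
x_i=\bar x_i-hb(t_i,\bar x_i,\alpha_i)-C(t_i)\E_i[x_{i+1}w_{i+1}]+\varrho_i,\qquad
\E|\varrho_i|^2\le\kappa(\omega(h)^2+h)hk_i.
\]
Set $e_i=x_i-y_i$ and $\tilde e_{i+1}=e_{i+1}-\E_ie_{i+1}$. Since $\Pi x_i=x_i$,
\[
|e_i|\le(1+\kappa h)|\E_ie_{i+1}|+\kappa\sqrt h\,(\E_i|\tilde e_{i+1}|^2)^{1/2}+|\varrho_i|.
\]
Square this using Cauchy--Schwarz with weights $1-(2\kappa^2+1)h$, $2\kappa^2h$ and $h$. For small $h$ we get
\[
\E|e_i|^2+\tfrac12\E|\tilde e_{i+1}|^2\le(1+\kappa'h)\E|e_{i+1}|^2+h^{-1}\E|\varrho_i|^2.
\]
Gronwall's inequality shows that $\max_i\E|e_i|^2+\sum_i\E|\tilde e_{i+1}|^2\to0$ uniformly. With \eqref{local} and uniform continuity, this handles the states and the term $f$.

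Finally, $y_{i+1}-\bar y_i$ differs from the martingale increment of $x$ by $\int D\,dt-\E_i\int D\,dt-\tilde e_{i+1}$. The squared $L^2$ norms of these differences have a sum tending to zero. It\^o's isometry, \eqref{bound} and the continuity of $H$ finish the proof.
\end{proof}

\subsection{Summaries and their support functions}

Let $X=(X_j)$ stand for $(W_j)$ in a network and for $(B_j)$ in a mean field problem. Given continuous vector-valued functions $\phi_i$ on $\mathbb B$, write $\phi(y)=(\phi_i(y_i))_{i<q}$. The {\it summary} $(c,m)$ of a profile, or of a mean field control, is
\begin{equation}\label{summary}
\frac1N\sum_k\big(c(\alpha_k),\,\E[\phi(y_k)\mid X]\big),\qquad\text{respectively}\qquad
\sum_O\nu(O)\big(c(\alpha^O),\,\E[\phi(y^O)\mid X]\big).
\end{equation}
In a network, $\phi(y_k)$ is already a function of $X$. Summaries belong to $\R\times L^1(\sigma(X))$, with norm $|c|+\E|m|$. Denote the two sets of summaries by $\cA_N$ and $\cA_\nu$.

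\begin{Lemma}\label{reduce}
For each $\eps>0$ there are $h$, $\phi$, a polynomial map $\Lambda$ and a constant $\kappa$, depending only on $\eps$ and the data, with the following properties. In either problem, a strategy with summary $(c,m)$, social cost $J$ and gap $\cE$ satisfies
\begin{equation}\label{red1}
\big|J-c-\E[\Lambda(m)\cdot m]\big|\le\eps,\qquad
\Big|J-\cE-\inf_{(c',m')\in\cA}\big(c'+\E[\Lambda(m)\cdot m']\big)\Big|\le\eps+\frac\kappa N.
\end{equation}
Here $\cA$ is the summary set of that problem, and $\kappa/N$ is omitted in the mean field case. Two strategies on one probability space, possibly from different problems, satisfy
\begin{equation}\label{red2}
\E\,\mathbf d(\mu,\mu')\le\eps+\kappa\E|m-m'|.
\end{equation}
\end{Lemma}

\begin{proof}
By Lemma \ref{disc} and uniform continuity of $F,G$ on compact sets, passing to \eqref{scheme} changes every cost by a uniformly small amount. This includes costs after a deviation. It also changes every flow by a uniformly small amount in $\E\,\mathbf d$. Fix $h$ accordingly.

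By Stone--Weierstrass, there are $\phi$ and a polynomial map $\Lambda$ such that
\[
G(y_0,\mu_0)+\sum_{i<q}hF(t_i,y_i,\mu_i)
\]
is uniformly as close as we wish to $\Lambda(m)\cdot\phi(y)$, where $m=(\int\phi_i\,d\mu_i)_{i<q}$. Averaging gives the first inequality in \eqref{red1}.

The quantity $J-\cE$ is the average best-response cost. A unilateral deviation changes $m$ by $O(1/N)$ in a network and leaves it unchanged in the mean field problem. Since the dynamics are uncoupled, the average of the individual infima is the infimum over $\cA$. This gives the second inequality.

For \eqref{red2}, include in each $\phi_i$ a fine finite net of the $1$-Lipschitz functions on $\mathbb B$ that vanish at zero.
\end{proof}

Fix $h$ and $\phi$. Let $\mathcal G_i$ be generated by the Brownian motions that the agent observes, up to $t_i$. A {\it randomized control} is a sequence $\alpha$ adapted to
\[
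\mathcal H_i=\mathcal G_i\vee\sigma(\iota_0,\dots,\iota_i),
\]
where the $\iota_i$ are independent uniform variables private to the agent. In the mean field problem, $\iota_0=\iota$. We run \eqref{scheme} with $\E_i=\E[\,\cdot\mid\mathcal H_i]$, and obtain from \eqref{summary} larger sets $\bar\cA_N$ and $\bar\cA_\nu$.

A {\it multiplier} is a pair $\lambda=(\lambda_*,\lambda')$ consisting of a constant $|\lambda_*|\le1$ and a $\sigma(X)$-measurable vector with $|\lambda'|\le1$. The associated single-agent value is
\begin{equation}\label{Psi}
\Psi(\lambda)=\inf_{\alpha\text{ randomized}}\big(\lambda_*c(\alpha)+\E[\lambda'\cdot\phi(y)]\big).
\end{equation}
We write $\Psi_k$ for agent $k$ of a network and $\Psi^O$ for a mean field agent observing $O$.

\begin{Lemma}\label{dual}
The set $\cA_\nu$ is dense in $\bar\cA_\nu$. If $M=N$ and $B_j=W_j$, then, with $\kappa$ depending only on $h$, $\phi$ and the data,
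\[
d_H(\cA_N,\cA_\nu)\le\frac\kappa{\sqrt N}+\sup_\lambda\Big|\frac1N\sum_k\Psi_k(\lambda)-\sum_O\nu(O)\Psi^O(\lambda)\Big|.
\]
\end{Lemma}

\begin{proof}
Mixing controls by means of $\iota_0$ shows that $\bar\cA_N$ and $\bar\cA_\nu$ are convex. Multipliers form the unit ball of the dual of $\R\times L^1$. By the Hahn--Banach theorem, the displayed supremum therefore equals $d_H(\bar\cA_N,\bar\cA_\nu)$.

It remains to remove the randomization. The scheme is continuous under convergence in probability of $\alpha$. By martingale convergence, we may thus assume that the controls depend on the Brownian motions only through their increments on a finite refinement of the grid. For $i\ge1$, replace $\iota_i$ by a uniform variable built from the Brownian bridge of the agent's own noise on the last small interval before $t_i$. These bridges are independent of one another and of all the fine increments. The scheme is consequently given by the same functions as before. In the mean field problem the summary is unchanged, which proves density.

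In a network, the vectors $\phi(y_k)$ are independent given the fine increments. Their average is therefore within $O(N^{-1/2})$ of the original $m$ in $L^1$. The individual costs $c(\alpha_k)$, conditioned on the initial labels, are bounded and independent. Their average is within $O(N^{-1/2})$ of $c$ in $L^1$. We can now freeze the initial labels at values for which the sum of the two conditional errors is $O(N^{-1/2})$. This gives an element of $\cA_N$.
\end{proof}

\subsection{Adapted polynomials}

For an agent observing $O$, put $\pi=\E[\lambda\mid X_j,\ j\in O]$. An {\it adapted polynomial} is a finite formal expression built from constants, $w_1,\dots,w_q$ and the coordinates of $\pi$, using sums, products and $\E_0,\dots,\E_q$. The same expression can be evaluated for any agent and multiplier. The next proof uses a recursion for reachable sets, in the spirit of \cite{KMZ}.

\begin{Lemma}\label{poly}
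For each $\eps>0$ there is an adapted polynomial $P$ such that $|\Psi(\lambda)-\E P|\le\eps$ for every multiplier and every agent, in every network and every mean field problem.
\end{Lemma}

\begin{proof}
Let $v_i$ be the conditional cost in \eqref{Psi} from step $i$ onwards. Thus $v_q=0$ and
\[
v_i=\lambda_*\big(hf(t_i,y_i,\alpha_i)+\E_i|y_{i+1}|_{H(t_i)}^2-|\bar y_i|_{H(t_i)}^2\big)+\E_i[\lambda'_i]\cdot\phi_i(y_i)+\E_iv_{i+1}.
\]
Set $\Xi_i(y,v,w)=(y,yw,|y|^2_{H(t_i)},v)$. There are fixed continuous maps $\Gamma_i$ such that
\[
(y_i,v_i)=\Gamma_i\big(\E_i\Xi_i(y_{i+1},v_{i+1},w_{i+1}),\ \alpha_i,\ \E_i\pi\big).
\]

We use the following fact \cite{HU}. A bounded random compact convex set in a Euclidean space has a conditional expectation, which is again a random compact convex set. Its support function is the conditional expectation of the original support function. Its measurable selections are exactly the conditional expectations of selections of the original set. Define
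\[
D_q=\{(\xi^h,0)\},\qquad Z_i=\E_i\big[\mathrm{conv}\,\Xi_i(D_{i+1},w_{i+1})\big],\qquad D_i=\Gamma_i(Z_i,\cP(U),\E_i\pi).
\]
These sets are compact, $\mathcal G_i$-measurable, and bounded independently of the agent and multiplier.

We claim that the attainable pairs $(y_i,v_i)$ are exactly the $\mathcal H_i$-measurable selections of $D_i$. Attainable pairs are selections by backward induction. Conversely, by measurable selection, any selection of $D_i$ has the form $\Gamma_i(\zeta,\alpha_i,\E_i\pi)$ with $\zeta\in Z_i$. Write $\zeta=\E_i\zeta'$, where $\zeta'$ is an $\mathcal H_i\vee\mathcal G_{i+1}$-measurable selection of $\mathrm{conv}\,\Xi_i(D_{i+1},w_{i+1})$. Carath\'eodory's theorem represents $\zeta'$ measurably as a finite convex combination of images of points of $D_{i+1}$. Use $\iota_{i+1}$ to choose among these points with the given weights. The chosen selection is attainable by induction, which proves the claim. In particular,
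\[
\Psi(\lambda)=\E\min\{v:(y,v)\in D_0\}.
\]

Call a real random variable, specified for every agent and multiplier, {\it regular} if it is a limit of adapted polynomials in $L^\infty$, uniformly over agents and multipliers. Regular variables form a closed algebra that is stable under each $\E_i$. Functions of $w_1,\dots,w_q$ are regular because these variables take finitely many values. So the values of the support function of $Z_{q-1}$ are regular.

Suppose the same is true of $Z_i$, with $i\ge1$. The triple $(Z_i,\E_i\pi,w_i)$ takes values in a fixed compact metric space. Its points are separated by the values of the support function and the remaining coordinates. By Stone--Weierstrass, every continuous function of the triple is regular. This applies to $\max_{D_i}e\cdot\Xi_{i-1}(\cdot,w_i)$ for each direction $e$. Applying $\E_{i-1}$ gives the assertion for $Z_{i-1}$. At $i=0$, the same argument shows that $\min\{v:(y,v)\in D_0\}$ is regular.
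\end{proof}

\begin{Lemma}\label{nested}
(i) The sets $\cR(\nu^{[M]})$ increase with $M$ and converge to their union in Hausdorff distance.

(ii) $V(\delta_{[M]})=V(\delta_{\{1\}})$ for all $M\ge1$.
\end{Lemma}

\begin{proof}
(i) A control that ignores $B_{M+1}$ keeps its flow and social cost when that signal is added. If a multiplier does not depend on $B_{M+1}$, then adding this signal changes no adapted polynomial. By Lemmas \ref{dual} and \ref{poly}, it does not change the infimum in \eqref{red1}. Since $\eps$ is arbitrary, the gap is unchanged as well. Thus the sets increase.

Costs and gaps are uniformly bounded. By Lemma \ref{disc}, all flows are uniformly approximated in $\E\,\mathbf d$ by step flows from the compact set $\cP(\mathbb B)^q$. The union is therefore totally bounded, which gives Hausdorff convergence.

(ii) On each grid interval, concatenate the increment paths of $B_1,\dots,B_M$, after scaling time by $1/M$ and space by $M^{-1/2}$. The result is one Brownian motion which generates the same $\sigma$-fields at grid times. The two discrete problems have the same value. Let $h\to0$ and use Lemma \ref{disc}.
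\end{proof}

\section{Mean field limits on observation networks}

\subsection{Products of conditional expectations}

Let $\X_1,\dots,\X_N$ be independent random elements, and let $\mathsf I_j$ integrate out $\X_j$. A square-integrable function has the orthogonal Hoeffding decomposition
\[
g=\sum_{S\subset[N]}g_S,\qquad g_S=\prod_{j\in S}(1-\mathsf I_j)\prod_{j\notin S}\mathsf I_j\,g;
\]
see \cite[Chapter 8]{OD}. For $O\subset[N]$ and $s\in\mathbb C$, put
\[
g^{O,s}=\sum_{S\subset O}s^{|S|}g_S,\qquad\text{so that}\qquad g^{O,1}=\E[g\mid\X_O].
\]
In the next proof, the random-sign argument goes back to Bourgain \cite{Bo}, and \eqref{cover} is a form of hypercontractivity; see \cite[Chapters 9--10]{OD}. Complex values of the noise parameter are classical in Banach space theory \cite{Pi}.

\begin{Lemma}\label{key}
For each integer $r\ge2$ there is $s_r\in(0,1)$, independent of the product space, with the following properties. Let $g_1,\dots,g_r$ be real functions bounded by one, and let $\mathbb D$ be the convex hull of $\{1\}\cup\{|s|\le s_r\}$.

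(i) For $s\in\mathbb D$ we have $\|g_l^{O,s}\|_r\le1$. For $s\in[0,1]$ we have $|g_l^{O,s}|\le1$.

(ii) For $|s|\le s_r$ there are coefficients $c_S(s)$, independent of $O$, such that
\[
\E\prod_{l=1}^rg_l^{O,s}=\sum_{S\subset O}c_S(s),\qquad \sum_S2^{|S|}|c_S(s)|\le1.
\]
\end{Lemma}

\begin{proof}
For $a,y\in\mathbb C$, Taylor's formula shows that
\[
|a+y|^r-|a|^r-r|a|^{r-2}\mathrm{Re}(\bar ay)
\]
lies between two positive multiples, depending only on $r$, of $|a|^{r-2}|y|^2+|y|^r$. Hence there is $\delta\in(0,1)$ such that $\E|a+sY|^r\le\E|a+Y|^r$ whenever $\E Y=0$ and $|s|\le\delta$.

It follows that $\mathsf R_{j,s}=\mathsf I_j+s(1-\mathsf I_j)$ is a contraction of complex $L^r$ for $|s|\le\delta$. It is also a contraction for $s=1$. Being affine in $s$, it is a contraction on the convex hull of these values. For $s\in[0,1]$ it contracts $L^\infty$. Since
\[
g^{O,s}=\prod_{j\in O}\mathsf R_{j,s}\prod_{j\notin O}\mathsf R_{j,0}\,g,
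\]
part (i) holds with $s_r=\delta/(2r)$.

Next apply $\prod_j\mathsf R_{j,\delta\sigma_j}$ to $g_l$, where the $\sigma_j$ are independent uniform signs. Averaging the $r$th power over the signs and using Jensen's inequality gives
\begin{equation}\label{square}
\Big\|\Big(\sum_S\delta^{2|S|}g_{l,S}^2\Big)^{1/2}\Big\|_r\le1.
\end{equation}

Let $\sum^*$ run over the tuples $(S_1,\dots,S_r)$ in which no index belongs to exactly one set. We claim that, for nonnegative numbers $\beta_l(S)$,
\begin{equation}\label{cover}
\sum\nolimits^*\prod_{l=1}^rr^{-|S_l|}\beta_l(S_l)\le\prod_{l=1}^r\Big(\sum_S\beta_l(S)^2\Big)^{1/2}.
\end{equation}
For $N=1$, homogeneity and continuity allow us to assume $\beta_l(\emptyset)=1$. Put $b_l=\beta_l(\{1\})$ and $Q=\prod_l(1+b_l^2)^{1/2}$. The inequality $1+b_lb_{l'}\le(1+b_l^2)^{1/2}(1+b_{l'}^2)^{1/2}$ implies that $\prod_{l\in I}b_l\le Q-1$ whenever $|I|\ge2$. The left side of \eqref{cover} is thus at most
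\[
1+\big((1+1/r)^r-2\big)(Q-1)\le Q.
\]
For general $N$, fix the set of $l$ with $N\in S_l$ and apply the induction hypothesis to the other indices. Then sum over this set using the case $N=1$. This proves \eqref{cover}.

Now take
\[
c_S(s)=\sum_{S_1\cup\dots\cup S_r=S}s^{|S_1|+\dots+|S_r|}\,\E\prod_lg_{l,S_l}.
\]
The expectation vanishes if some index belongs to exactly one $S_l$. For $|s|\le s_r$, therefore,
\[
\sum_S2^{|S|}|c_S(s)|\le\E\sum\nolimits^*\prod_lr^{-|S_l|}\delta^{|S_l|}|g_{l,S_l}|.
\]
This is at most one by \eqref{cover}, H\"older's inequality and \eqref{square}.
\end{proof}

\subsection{The equivalence theorem}

\begin{Theorem}\label{main}
Let Assumption \ref{A} hold. For every $\eps>0$ there is $\eta>0$ such that, for all $L,d$, there are $\gamma>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\cO$ have an $(\eta,L,d)$-grouping, and let $\nu$ be a $\gamma$-model of it. Realize \eqref{mfstate} with $B_j=W_j$ and with $W,\iota$ independent of these.

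Then for every profile $u$ there is a mean field control $u'$, and for every $u'$ there is a profile $u$, such that
\begin{equation}\label{transfer}
\E\,\mathbf d(\mu^N,\mu^{u'})+|J_N(u)-J_\nu(u')|+|\cE_N(u)-\cE_\nu(u')|\le\eps.
\end{equation}
In particular, along every tame sequence $\cO^N$,
\[
d_H\big(\cR_N(\cO^N),\cR(\nu_{\cO^N})\big)\to0,\qquad V_N(\cO^N)-V(\nu_{\cO^N})\to0.
\]
\end{Theorem}

\begin{proof}
By Lemma \ref{reduce}, it suffices to make $d_H(\cA_N,\cA_\nu)$ small for fixed $h$ and $\phi$. By Lemmas \ref{dual} and \ref{poly}, it then suffices to compare the two population averages of $\E P$, uniformly in $\lambda$, for one adapted polynomial $P$. The polynomial and the required accuracy depend only on $\eps$ and the data.

{\it Step 1: Replicas.} The operation $\E_i$ keeps the Brownian paths up to $t_i$ and integrates over fresh continuations. Expand $P$, using separate continuations for each occurrence of a conditional expectation. Each $X_j$ is then replaced by a finite family $\X_j$ of branching Brownian paths. The branching pattern depends only on $P$, and the $\X_j$ are independent and identically distributed.

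A coordinate of $\pi$ evaluated on one branch equals $\E[g\mid\X_O]$, where $g$ is the corresponding coordinate of $\lambda$ on that branch. The factors $w_i$ combine into a bounded function $\chi$ of the family attached to the agent's own noise. This family is $\X_k$ for agent $k$, and it is independent of all the $\X_j$ for a mean field agent.

The difference of the two averages is therefore a fixed finite linear combination of terms
\begin{equation}\label{Delta}
\Delta=\frac1N\sum_k\E\Big[\chi(\X_k)\prod_{l=1}^r\E[g_l\mid\X_{O_k}]\Big]
-\bar\chi\sum_O\nu(O)\,\E\prod_{l=1}^r\E[g_l\mid\X_O].
\end{equation}
Here $|\chi|,|g_l|\le1$ and $\bar\chi=\E\chi(\X_1)$. We may assume $r\ge2$ by inserting constant factors. We bound $\Delta$ uniformly over all such functions.

{\it Step 2: Damping outside the cores.} For $O\supset K_\ell$, put
\[
g^{\ell,O,s}=\sum_{S\subset O}s^{|S\setminus K_\ell|}g_S,\qquad Q^{\ell,O}(s)=\prod_{l=1}^rg_l^{\ell,O,s},\qquad Q_k=Q^{\tau(k),O_k}.
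\]
When $\X_{K_\ell}$ is frozen, $g^{\ell,O,s}$ is the function $g^{O\setminus K_\ell,s}$ on the product of the remaining coordinates. Lemma \ref{key} therefore applies conditionally on $\X_{K_\ell}$. Let $\nu(\ell,O)$ be the joint law in the definition of a $\gamma$-model, and set
\[
\Delta(s)=\frac1N\sum_k\E[\chi(\X_k)Q_k(s)]-\bar\chi\sum_{\ell,O}\nu(\ell,O)\,\E Q^{\ell,O}(s).
\]
Then $\Delta(1)=\Delta$. Choose $s_*\in(0,1)$ with $1-s_*^d\le\sqrt\eta$. For $|g|\le1$, orthogonality and \eqref{tameeq} give
\[
\frac1N\sum_k\big\|g^{\tau(k),O_k,1}-g^{\tau(k),O_k,s_*}\big\|_2^2
=\sum_S\|g_S\|_2^2\sum_\ell a_\ell(S)\big(1-s_*^{|S\setminus K_\ell|}\big)^2\le2\eta.
\]
The corresponding average under $\nu$ is at most $2\eta+L\gamma$. All factors are bounded by one, so
\begin{equation}\label{damp}
|\Delta(1)-\Delta(s_*)|\le2r\sqrt{2\eta+L\gamma}.
\end{equation}

With $\tilde\chi=\chi-\bar\chi$, split $\Delta(s)=\Delta_1(s)+\Delta_2(s)+\Delta_3(s)$, where
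\begin{gather*}
\Delta_1=\bar\chi\Big(\frac1N\sum_k\E Q_k-\sum_{\ell,O}\nu(\ell,O)\E Q^{\ell,O}\Big),\\
\Delta_2=\frac1N\sum_{k:\,k\in K_{\tau(k)}}\E[\tilde\chi(\X_k)Q_k],\qquad
\Delta_3=\frac1N\sum_{k:\,k\notin K_{\tau(k)}}\E[\tilde\chi(\X_k)Q_k].
\end{gather*}

{\it Step 3: Agents outside their own core.} Applying $\mathsf I_k$ to every factor of $Q_k(s_*)$ makes the product independent of $\X_k$. Hence
\[
|\E[\tilde\chi(\X_k)Q_k(s_*)]|\le2\sum_l\big\|(1-\mathsf I_k)g_l^{\tau(k),O_k,s_*}\big\|_2.
\]
For each group $\ell$,
\[
\sum_{k:\,\tau(k)=\ell,\ k\notin K_\ell}\big\|(1-\mathsf I_k)g^{\ell,O_k,s_*}\big\|_2^2
\le\sum_S|S\setminus K_\ell|\,s_*^{2|S\setminus K_\ell|}\|g_S\|_2^2\le\frac1{1-s_*^2}.
\]
Cauchy--Schwarz gives
\begin{equation}\label{D3}
|\Delta_3(s_*)|\le2r\sqrt{\frac L{N(1-s_*^2)}}.
\end{equation}

{\it Step 4: The other terms for small $s$.} Let $|s|\le s_r$. By Lemma \ref{key}(ii),
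\[
\E[Q^{\ell,O}(s)\mid\X_{K_\ell}]=\sum_{S\subset O\setminus K_\ell}c_{\ell,S},\qquad \sum_S2^{|S|}|c_{\ell,S}|\le1\quad\text{a.s.},
\]
where the coefficients are functions of $s$ and $\X_{K_\ell}$. The definition of a $\gamma$-model gives $|\Delta_1(s)|\le L\gamma$.

In $\Delta_2$, the variable $\X_k$ is one of the core coordinates. Consequently
\[
\Delta_2(s)=\sum_\ell\E\sum_Sc_{\ell,S}Y_{\ell,S},\qquad
Y_{\ell,S}=\frac1N\sum_{k\in K_\ell:\ \tau(k)=\ell,\ S\subset O_k}\tilde\chi(\X_k).
\]
Each $Y_{\ell,S}$ is sub-Gaussian with variance parameter $1/N$, and there are at most $N^j$ sets of size $j$. Thus
\[
|\Delta_2(s)|\le\sum_\ell\sum_{j=0}^N2^{-j}\,\E\max_{|S|=j}|Y_{\ell,S}|
\le L\sum_{j\ge0}2^{-j}\sqrt{\frac{2\log(2N^j)}N}.
\]
With an absolute constant $\kappa$, we have shown that
\begin{equation}\label{small}
\sup_{|s|\le s_r}|\Delta_1(s)+\Delta_2(s)|\le L\gamma+\kappa L\sqrt{\frac{\log(2N)}N}.
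\end{equation}

{\it Step 5: Analytic continuation.} The function $\Delta_1+\Delta_2$ is a polynomial in $s$. By Lemma \ref{key}(i) and H\"older's inequality, it is bounded by $4$ on $\mathbb D$. The point $s_*$ lies in the interior of $\mathbb D$.

By Montel's theorem and the identity theorem, any sequence of holomorphic functions bounded by $4$ there and tending to zero on $\{|s|<s_r\}$ also tends to zero at $s_*$. So $|\Delta_1(s_*)+\Delta_2(s_*)|$ is below any prescribed tolerance once the right side of \eqref{small} is below a threshold depending only on that tolerance, $r$ and $s_*$.

Now choose $\eta$ so that $2r\sqrt{3\eta}$ is sufficiently small for each of the finitely many terms \eqref{Delta}. Given $L,d$, fix $s_*$. Then take $\gamma\le\eta/L$ small and $N_0$ large. The bounds \eqref{damp}, \eqref{D3} and \eqref{small} give the required accuracy, which proves \eqref{transfer}. The last assertion follows because $\nu_{\cO}$ is a $0$-model.
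\end{proof}

\subsection{Sparse and random networks}

We say that $\cO^N$ {\it has limit} $\nu$ if $d_H(\cR_N(\cO^N),\cR(\nu))\to0$ for all data satisfying Assumption \ref{A}. For the team this implies $V_N(\cO^N)\to V(\nu)$. For the game it implies that profiles with vanishing average Nash gap and mean field controls with vanishing gap have the same possible limits of flow laws and social costs.

\begin{Theorem}\label{sparse}
Suppose that $\nu_{\cO^N}\to\nu$ weakly on $\{0,1\}^{\mathbb N}$ and that the audiences $a^N$ of $\cO^N$ satisfy
\begin{equation}\label{fewhubs}
\lim_{M\to\infty}\limsup_{N\to\infty}\max_{j>M}a^N(\{j\})=0.
\end{equation}
Then $\cO^N$ has limit $\nu$. Every sequence of bounded average degree satisfies these hypotheses along a subsequence, after renumbering the agents.
\end{Theorem}

\begin{proof}
Use one group with an empty core. A set with more than $M$ elements contains an index $j>M$, so the sequence is tame. For $S\subset[M]$, weak convergence gives $a^N(S)\to\nu(S\subset O)$. For all other $S$, both quantities are uniformly small when $M$ and then $N$ are large, by \eqref{fewhubs}. Hence $\nu^{[N]}$ is an $o(1)$-model. Apply Theorem \ref{main} and Lemma \ref{nested}(i).

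If the average degree is at most $D$, number the noises by decreasing audience. Then $a^N(\{j\})\le D/j$, and compactness of $\{0,1\}^{\mathbb N}$ supplies the subsequence.
\end{proof}

Let $\mathsf w:[0,1]^2\to[0,1]$ be Borel, and let $\theta_1,\theta_2,\dots$ be independent uniform variables. In the {\it $\mathsf w$-random network}, agent $k$ observes $j\ne k$ with probability $\mathsf w(\theta_k,\theta_j)$, independently given $(\theta_j)$. The network is drawn first and then held fixed.

Given $(\theta_j)$, define a law $\nu_{\mathsf w}$ as follows. Draw a new uniform variable $\theta$, and put each $j\in\mathbb N$ into $O$ independently with probability $\mathsf w(\theta,\theta_j)$.

\begin{Theorem}\label{random}
Suppose there are $\bar p<1$ and a finite Borel partition $I_1,\dots,I_L$ of $[0,1]$ such that, on each $I_\ell\times I_{\ell'}$, either $\mathsf w\equiv1$ or $\mathsf w\le\bar p$. Then almost surely the $\mathsf w$-random networks are tame and have limit $\nu_{\mathsf w}$.

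In particular, for each $p\in[0,1]$, Erd\H{o}s--R\'enyi networks of density $p$ almost surely have as limit the law $\nu_p$ under which every signal is observed independently with probability $p$.
\end{Theorem}

\begin{proof}
Let $\tau(k)$ be the index of the cell containing $\theta_k$, and put
\[
K_\ell=\{j\le N:\mathsf w\equiv1\text{ on }I_\ell\times I_{\tau(j)}\}.
\]
As a model use the cell of $\theta$ together with $O\cap[N]$. Its joint audiences are
\[
\bar a_\ell(S)=\int_{I_\ell}\prod_{j\in S}\mathsf w(\theta,\theta_j)\,d\theta\le|I_\ell|\,\bar p^{\,|S\setminus K_\ell|}.
\]
Fix $D$ and a set $S$ with $|S|\le D$. Given $(\theta_j)_{j\in S}$, the events $\{\tau(k)=\ell,\ S\subset O_k\}$, $k\notin S$, are independent and have probability $\bar a_\ell(S)$. Hoeffding's inequality, a union bound and the Borel--Cantelli lemma show that, almost surely for every $D$,
\[
\max_\ell\max_{|S|\le D}|a_\ell(S)-\bar a_\ell(S)|\to0.
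\]
Both $a_\ell(S)$ and $\bar a_\ell(S)$ decrease in $S$ and depend only on $S\setminus K_\ell$. If $|S\setminus K_\ell|>D$, both are therefore at most $\bar p^D+o(1)$. Letting $D\to\infty$, we obtain
\[
\gamma_N:=\max_{\ell,S}|a_\ell(S)-\bar a_\ell(S)|\to0.
\]
The left side of \eqref{tameeq} is at most $\bar p^d+L\gamma_N$. So the sequence is tame and $\nu_{\mathsf w}^{[N]}$ is a $\gamma_N$-model. Theorem \ref{main} and Lemma \ref{nested}(i) complete the proof.
\end{proof}

The hypothesis covers every stochastic block model with finitely many blocks and fixed connection probabilities. The proof also applies to undirected graphs with symmetric $\mathsf w$, since it uses only links between $S$ and its complement.

\subsection{Comparison with the classical and centralized problems}

Let $V_N^{\rm c}$ be the value on the complete network. No tameness is assumed in the next result.

\begin{Theorem}\label{hub}
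Let $\cO^N$ be any sequence of networks, and put $\rho_N=\rho(\cO^N)$.

(i) $V_N(\cO^N)\to V(\delta_\emptyset)$ for all data satisfying Assumption \ref{A} if and only if $\rho_N\to0$. In that case $\cO^N$ has limit $\delta_\emptyset$.

(ii) $V_N(\cO^N)-V_N^{\rm c}\to0$ for all data satisfying Assumption \ref{A} if and only if $\rho_N\to1$. In that case both values converge to $V(\delta_{\{1\}})$.
\end{Theorem}

\begin{proof}
If $\rho_N\to0$, Theorem \ref{sparse} applies with $\nu=\delta_\emptyset$.

Theorem \ref{main} and Lemma \ref{nested}(ii) give $V_N^{\rm c}\to V(\delta_{\{1\}})$. Suppose that $\rho_N\to1$, and number the agents so that $W_1$ has the largest audience. The subnetwork $\widetilde\cO^N$ with $\widetilde O_k=O_k\cap\{1,k\}$ has limit $\delta_{\{1\}}$, by Theorem \ref{sparse}. An agent can ignore an observed noise without changing its state, so
\[
V_N^{\rm c}\le V_N(\cO^N)\le V_N(\widetilde\cO^N).
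\]
This proves sufficiency in (ii).

For necessity, Example \ref{ex1} gives data for which $V_N(\cO)=-\rho(\cO)/2$ on every network. For these data $V_N^{\rm c}=-1/2$. Applying sufficiency in (i) to $O_k=\{k\}$ gives $V(\delta_\emptyset)=0$. Both conditions follow.
\end{proof}

\section{Examples}

Take $T=2$, $n=1$, $U=[-1,1]$, $\xi=0$, $C=H=0$ and $b(t,x,u)=2(t-1)^+u$. On $[0,1]$, each state is a $[-1,1]$-valued martingale of the agent's filtration. Every such martingale is attained by taking $u=-x(1)$ on $[1,2]$. Put $\vartheta(t)=2(1-t)^+$, and write $\bar\mu$ for the mean of $\mu$.

\begin{Example}[An exact formula on every network]\label{ex1}
Let $f=\frac12\vartheta(t)x^2$, $F=-\vartheta(t)|\bar\mu|$ and $G=|\bar\mu|$. Then
\[
V_N(\cO)=-\tfrac12\rho(\cO).
\]
For the lower bound, fix $t\le1$ and put $v_t=N^{-1}\sum_k\E x_k(t)^2$. The Hoeffding decomposition and Cauchy--Schwarz give the variance drop inequality of \cite{MB}:
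\[
\Var(\bar\mu_t^N)=\sum_{S\ne\emptyset}\Big\|\frac1N\sum_{k:\,S\subset O_k}x_k(t)_S\Big\|_2^2
\le\sum_{S\ne\emptyset}\frac{a(S)}N\sum_k\|x_k(t)_S\|_2^2\le\rho v_t.
\]
Hence $\E|\bar\mu^N_t|\le|\bar\mu_0^N|+\sqrt{\rho v_t}$, and
\[
J_N\ge\int_0^1\vartheta(t)\big(\tfrac12v_t-\sqrt{\rho v_t}\big)dt\ge-\tfrac12\rho.
\]
For the upper bound, let $W_j$ have the largest audience. Its observers choose $x_k(1)=\sign W_j(\delta)$, and everyone else chooses zero. The cost tends to $-\rho/2$ as $\delta\downarrow0$.
\end{Example}

\begin{Example}[The largest audience does not determine the value in general]
Let $f=0$, $F=-\vartheta(t)\bar\mu^2$ and $G=\bar\mu^2$. This is a constrained linear-quadratic problem with indefinite weights, and its social cost is $-\int_0^1\vartheta(t)\Var(\bar\mu_t)dt$.

Suppose first that a fraction $p$ of the agents observes $W_1$ and that there are no other links. The limit is $\nu=p\delta_{\{1\}}+(1-p)\delta_\emptyset$. The uninformed agents contribute a constant to $\bar\mu_t$, so $\Var(\bar\mu_t)\le p^2$. The strategy of Example \ref{ex1} then shows that $V(\nu)=-p^2$.

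For the Erd\H{o}s--R\'enyi limit $\nu_p$, take $x^O(1)=\sign\sum_{j\in O\cap[M]}B_j(\delta)$. For $t\in[\delta,1]$, the covariance of $\bar\mu_t$ with the standard normal variable $(M\delta)^{-1/2}\sum_{j\le M}B_j(\delta)$ is
\[
\E\sqrt{\frac{2|O\cap[M]|}{\pi M}}\longrightarrow\sqrt{\frac{2p}\pi}.
\]
Therefore $V(\nu_p)\le-2p/\pi$, which is less than $-p^2$ for $0<p<2/\pi$. Both sequences of networks have $\rho_N\to p$.
\end{Example}

\begin{Example}[Tameness cannot be omitted from Theorem \ref{main}]\label{ex3}
Let $N\ge3$ and $O_k=[N]\setminus\{k+1\}$, with indices modulo $N$. Add a second state coordinate $x'$, with zero generator and terminal value $\sign W(1/4)$. Put
\[
\sigma_j=\sign W_j(\tfrac14),\qquad \sigma_j'=\sign\big(W_j(\tfrac12)-W_j(\tfrac14)\big),\qquad
\Theta=\prod_{j:\,\sigma_j=1}\sigma'_{j+1}.
\]
Integrating out $W_{k+1}$ gives
\[
\Theta_k:=\E[\Theta\mid W_j,\ j\in O_k]=\Theta\,\mathbf 1_{\{\sigma_k=-1,\ \sigma'_{k+2}=1\}}.
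\]
Let $\varphi(x,x')=x(1-x')/2$ and $t\in[1/2,1]$. The profile with $x_k(1)=\Theta_k$ has $\E[\Theta\int\varphi\,d\mu^N_t]=1/4$.

In the mean field problem with law $\nu_{\cO}$ and $B_j=W_j$, the coordinate $x'$ is independent of the signals. Every control therefore satisfies
\[
\E\Big[\Theta\int\varphi\,d\mu_t\Big]\le\tfrac12\E|\Theta_1|=\tfrac18.
\]
Since $\varphi$ is Lipschitz on $\mathbb B$, the quantity $\E\,\mathbf d(\mu^N,\mu)$ is bounded below by a positive constant, independently of $N$ and the control. Thus \eqref{transfer} fails.
\end{Example}

\section{Conclusion}

Under Assumption \ref{A}, observing other agents on a tame network is asymptotically equivalent to observing payoff-irrelevant signals with the same joint audiences. This identifies the limits of backward games and teams on sparse networks and on the random networks of Theorem \ref{random}. For arbitrary networks, the largest audience decides whether the classical value, or the centralized value, is attained in the limit for all teams.

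Several questions remain open. (i) Example \ref{ex3} rules out the transfer of flows on a common probability space for general networks, but it does not decide whether $V_N(\cO)-V(\nu_{\cO})$ always tends to zero. (ii) Our proof gives no rate, and it controls the average Nash gap rather than the largest individual gap. (iii) Generators that contain the population distribution, or that are nonlinear in $z$, are not covered.

\end{document}
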